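# Sparse Vector Decoding with Maximum Likelihood Reliability in Rayleigh Fading

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse vector coding (SVC) carries a packet in the support of a $K$-sparse vector of length $N$, which is spread over $m$ resources. Ji, Park, and Shim gave a lower bound on the probability that greedy decoding succeeds in Rayleigh fading. Their bound treats a channel-dependent coherence as a constant, and we show that no decoder meets it at high signal-to-noise ratio (SNR). In this paper, we replace it by an optimal bound. For random binary or Gaussian spreading with $m$ at least a constant multiple of $K\log(eN/K)$, we give a decoder with the greedy cost $O(KmN)$ whose error exponent is within any prescribed fraction of the maximum likelihood (ML) exponent. For binary spreading, a variant with worst-case cost $O(mN^2)$ attains the ML block error rate itself, up to a relative error exponentially small in $m$. We also determine this rate to the same accuracy. The guarantees hold for one codebook at all SNRs from order $(\log N)/m$ to infinity.

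## I. Introduction

Ultra reliable and low latency communication (URLLC) requires a very small block error rate (BLER) under a hard deadline. A packet decoded late is lost, so the decoder must be both reliable and fast in the worst case. SVC was introduced for this setting in [1]. ML decoding of SVC by enumeration examines about $\binom NK$ supports, and [1] therefore uses greedy recovery and multipath matching pursuit (MMP) [2]. The main theorem of [1], with its extension to general $K$, asserts that

$$P_{succ}\ \ge\ \Big(1-\big(1+(1-\mu^*)^2\rho\big)^{-m}-(1+\rho)^{-m}\Big)^{KN},\tag{1}$$

where $\rho$ is the inverse noise variance and $\mu^*$ is the coherence of the faded codebook. The bound promises a cost of $O(KmN)$, no error floor, and an exponent that does not deteriorate with $K$. However, $\mu^*$ depends on the channel, and (1) is false when $\mu^*$ is taken to be a constant below one (Section II).

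The purpose of this paper is to obtain all three properties, with the best possible exponent. We keep the encoder of [1] and change the decoder. The key idea is to clip the channel gains so that a few strong resources cannot dominate, compute a coarse estimate, and then correct at most two of its entries with the true likelihood. For random binary spreading we prove

$$P_{succ}\ge 1-KN(1+\rho)^{-(1-\mu)m/2},\qquad 1\le\frac{\mathrm{BLER}}{\mathrm{BLER}_{ML}}\le 1+(1+\rho)^{-m/10},\tag{2}$$

where $\mu$ is the coherence of the codebook itself. For Gaussian spreading we obtain a diversity order of at least $(1-\epsilon_0)m$, for any fixed $\epsilon_0>0$, at cost $O(KmN)$.

Several earlier results are close to ours. Huang *et al.* [3] proved that a phase-rotated variant of SVC has diversity order $m$, but their theorem concerns ML decoding. Sparse superposition codes have efficient decoders at all rates below the capacity of the unfaded Gaussian channel [4], [5]. Also without fading, Ndaoud and Tsybakov [6] recover a support in polynomial time under the same order of sample-size conditions as ML decoding. Their error bounds contain terms that do not decay with the SNR. Lattice-reduction-aided decoders attain optimal diversity in many systems [7], as the SNR grows in fixed dimension. Our results differ in that they compare the error probability directly with that of ML decoding, uniformly in the dimensions and the SNR. We know of no earlier guarantee of this kind for SVC.

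We use several existing ideas. Relaxation followed by rounding is standard in multi-antenna detection [8]. Local search is used in [9] to reach the ML threshold of binary multi-antenna detection, and in [10] for sparse regression. Deep fades act like row erasures, whose effect on random matrices is studied in [11], [12]. A binary matrix loses the restricted isometry property when half of its rows are erased, whereas (2) requires us to tolerate more than half. We pass this barrier with a logarithmic version of the Littlewood–Offord inequality of Erdős [13], proved by the chain method [14].

Section II gives the model and the limitations of (1). Section III describes the decoder, and Section IV analyzes it. Section V treats implementation issues, and Section VI concludes.

## II. SVC and Greedy Decoding in Rayleigh Fading

### A. System Model

Fix nonzero Gaussian integers $a_1,\dots,a_K$ of modulus at most $B$, at least one of which has modulus one. This covers the values $(1,j)$, $(1,2,j,2j)$, and $(1,2,3,j,2j,3j)$ used in [1]. A support $p_1<\dots<p_K$ is mapped to the vector $\mathbf s$ with $s_{p_k}=a_k$. The message set $\mathcal S$ uses at least half of the $\binom NK$ supports, messages are equiprobable, and $N\ge5K$. The received vector is

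$$\mathbf y=\mathbf{HCs}+\mathbf v,\qquad \mathbf H=\mathrm{diag}(h_1,\dots,h_m).$$

Here the $h_t$ are i.i.d. $\mathcal{CN}(0,1)$ and $\mathbf v\sim\mathcal{CN}(\mathbf 0,\rho^{-1}\mathbf I)$. The receiver knows $\mathbf H$ and $\rho$, and the power normalization is absorbed into $\rho$.

The $m\times N$ codebook $\mathbf C$ has i.i.d. entries that are either uniform on $\{\pm1\}$ (*binary*) or $\mathcal N(0,1)$ (*Gaussian*). It is drawn once, and all error probabilities are conditional on it. Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and

$$w_t=|h_t|^2,\qquad\Lambda=\log(1+\rho).$$

Let $\mathcal E_{\mathbf d}=\{\|\mathbf v-\mathbf{HCd}\|\le\|\mathbf v\|\}$ be the event that $\mathbf s+\mathbf d$ is at least as likely as $\mathbf s$. If $\mathbf{Cd}\ne\mathbf0$, averaging Craig's formula [15] over the fading gives

$$\mathrm P(\mathcal E_{\mathbf d})=\frac1\pi\int_0^{\pi/2}\prod_{t=1}^m\Big(1+\frac{\rho|(\mathbf{Cd})_t|^2}{4\sin^2\phi}\Big)^{-1}d\phi.\tag{3}$$

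A *neighbor* of $\mathbf s$ is a message $\mathbf s+s_p(\mathbf e_i-\mathbf e_p)\in\mathcal S$ with $s_p\ne0=s_i$, where $\mathbf e_i$ is the $i$-th coordinate vector. It is a *unit neighbor* if $|s_p|=1$. For a binary codebook, let $n_{pi}$ be the Hamming distance between columns $p$ and $i$. For such a neighbor, (3) equals $P_2(n_{pi},\rho|s_p|^2)$, where

$$P_2(n,\gamma)=\frac1\pi\int_0^{\pi/2}\big(1+\gamma/\sin^2\phi\big)^{-n}d\phi.$$

Fix $k$ with $|a_k|=1$ and group the messages by the positions of their other $K-1$ entries. Members of a group are unit neighbors of each other. The number of groups is at most $\binom N{K-1}<\frac14\binom NK\le|\mathcal S|/2$. Hence more than half of the messages have a unit neighbor, and some group has at least three members.

### B. Limitations of the Greedy Analysis

First, the exponent in (1) is unattainable with the binary codebooks for which it was derived. Among any three binary columns, two are at distance at most $2m/3$. Applying this to a group with three members shows that every binary codebook and every decoder satisfy

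$$\mathrm{BLER}\ge\frac{P_2(\lfloor 2m/3\rfloor,\rho)}{|\mathcal S|}\ge\frac{(1+2\rho)^{-2m/3}}{4|\mathcal S|}.$$

With a constant $\mu^*<1$, (1) would instead give $\mathrm{BLER}=O(\rho^{-m})$. The coherence of $\mathbf{HC}$ approaches one when a single gain dominates, so it cannot be held fixed while averaging over $\mathbf H$.

Second, greedy decoding can have an error floor. Take the values $(1,1,1)$ and MMP with a fixed number $L_0$ of branches. Suppose that every $L_0+3$ columns display all sign patterns, which holds with high probability when $m/\log N$ is large. Choose three rows on which the true columns read $(-,+,+)$, $(+,-,+)$, $(+,+,-)$ and $L_0$ false columns are all $+$.

With a positive probability that does not depend on $\rho$, the gains $w_t$ are close to one on these rows and close to zero elsewhere. The noiseless correlations are then close to $3$ for those false columns and close to $1$ for the true ones. Every path starts with a false index, so the BLER does not vanish as $\rho\to\infty$.

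## III. Clipped Relaxation Decoding

### A. Coarse Estimation

Since $\mathbf C$ is real, we process the real and imaginary parts of $\mathbf H^{-1}\mathbf y$ separately and call them *rails*. Each rail has the form

$$\mathbf u=\mathbf{Cx}^\circ+\boldsymbol\nu,\qquad \nu_t=G_t/\sqrt{2\rho w_t},$$

where $\mathbf x^\circ$ is $\Re\mathbf s$ or $\Im\mathbf s$, and the $G_t$ are i.i.d. $\mathcal N(0,1)$ and independent of $\mathbf H$. The receiver knows the set $\Pi$ of coordinate permutations of $\mathbf x^\circ$. Minimizing a linear function over $\Pi$ takes one sort, and so does finding a nearest point of $\Pi$.

The decoder has constants $\rho_1,A_0,A$ and runs $T=O(K)$ iterations, all specified in Section IV. It uses the clipped gains

$$\omega_t=\begin{cases}\min(w_t,A_0),&\rho<\rho_1,\\ \min(w_t,A\Lambda/\rho),&\rho\ge\rho_1,\end{cases}\qquad\boldsymbol\Omega=\mathrm{diag}(\omega_t).$$

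At low SNR it runs a form of iterative hard thresholding [16]. Otherwise it applies the Frank–Wolfe method [17] on the convex hull of $\Pi$. The objective and its duality gap are

$$F(\mathbf x)=\rho\sum_t\omega_t\big(u_t-(\mathbf{Cx})_t\big)^2,\qquad g(\mathbf x)=\max_{\mathbf x'\in\Pi}\langle\nabla F(\mathbf x),\mathbf x-\mathbf x'\rangle.$$

### B. Local Correction

The coarse estimate $\tilde{\mathbf x}$ is corrected in at most $r\in\{1,2\}$ coordinates, using the unclipped metric $M(\mathbf x)=\sum_tw_t(u_t-(\mathbf{Cx})_t)^2$. The metrics of the two rails add up to the ML metric. Table I gives the whole procedure, whose error rate we denote by $\mathrm{BLER}_r$.

**Table I. The decoder with search radius $r$. Steps 1–3 are run on each rail.**

| Step | Operation |
|---|---|
| 1 | Choose any $\mathbf x^0\in\Pi$. |
| 2, if $\rho<\rho_1$ | For $0\le l<T$, let $\mathbf x^{l+1}$ be a point of $\Pi$ nearest to $\mathbf x^l+m^{-1}\mathbf C^{\mathsf T}\boldsymbol\Omega(\mathbf u-\mathbf{Cx}^l)$. Let $\tilde{\mathbf x}$ be the last iterate. |
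| 2, if $\rho\ge\rho_1$ | For $0\le l<T$, let $\mathbf x'$ attain $g(\mathbf x^l)$ and set $\mathbf x^{l+1}=\mathbf x^l+\frac2{l+2}(\mathbf x'-\mathbf x^l)$. Let $\bar{\mathbf x}$ be the iterate with the smallest gap. Round its entries to the nearest integers, halves toward zero, to get $\tilde{\mathbf x}$. |
| 3 | List the points of $\Pi$ that differ from $\tilde{\mathbf x}$ in at most $r$ coordinates. Keep the two with the smallest $M$, or all of them if there are fewer. |
| 4 | Among the at most four combinations of the rails, output the most likely one in $\mathcal S$. Declare failure if there is none. |

## IV. Performance Analysis

In this section, we bound the probability that $\tilde{\mathbf x}$ has at least $k$ wrong coordinates and then deduce the BLER. We take $k\in\{2,3\}$ for binary codebooks and $k=2$ for Gaussian ones. With $X\sim\mathcal N(0,\frac12)$, the relevant exponents are

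$$\text{binary: }E_2=\tfrac12\Lambda,\quad E_3=\tfrac58\Lambda;\qquad\text{Gaussian: }E_2=\mathbb E\log(1+\rho X^2).$$

Concavity gives

$$\min(1,x^2)\Lambda\le\log(1+\rho x^2)\le\max(1,x^2)\Lambda.\tag{4}$$

Since $\mathrm P(|X|\ge1)>1/7$, (4) and Jensen's inequality give $\Lambda/7\le E_k\le\min(\Lambda,k\rho/4)$.

Fix an accuracy $0<\epsilon_0\le1/100$ and put $\epsilon=\epsilon_0/140$. We choose the constants in the following order.

1. Let $A_0=\log(2/\epsilon)$. Let $\rho_1\in(0,1]$ be the constant of Appendix B(a), which depends only on $\epsilon$. Put $\delta=\epsilon\log(1+\rho_1)$ and $q=1-7\delta$.
2. Choose $R\ge3$ and $0<\eta\le\epsilon$ such that
$$\mathbb E\big[\max(1,X^2)\mathbf 1\{|X|\notin[\eta,R]\}\big]\le\epsilon,\tag{5}$$
$$\mathbb E\exp\min\Big(G_1^2/4,\ 2\eta|G_1|\sqrt{2e^{1/\epsilon}w_1}\Big)\le e^\delta.\tag{6}$$
This is possible by dominated convergence, since $\mathbb Ee^{G_1^2/4}=\sqrt2$.
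3. Choose $A$ with $(qA\eta^2-1)\log(1+\rho_1)\ge\log(1/\delta)$, and put $T=\lceil216AB^2K/\epsilon\rceil$.
4. Choose $0<\beta<1/2$ with $h_b(\beta)+\beta R^2\le\delta$, where $h_b$ is the binary entropy. Put $R_0=14B$.

Define

$$D(\mathbf d)=\sum_t\log\Big(1+\frac{\rho|(\mathbf{Cd})_t|^2}4\Big),\qquad f(x)=\mathbf 1\{|x|\ge\eta\}\log\big(1+\rho\min(|x|,R)^2\big).$$

The function $f$ is nondecreasing in $|x|$, and $0\le f\le R^2\Lambda$. Let $Z_k$ be the set of $\mathbf z\in\mathbb R^N$ with

$$\|\mathbf z\|\le R_0,\qquad\|\mathbf z\|_1\le2R_0\sqrt K,\qquad\|\mathbf z\|_\infty\le2B,$$

such that either $\|\mathbf z\|=R_0$ or at least $k$ entries have modulus at least $1/2$. Let $\mathcal D$ be the set of nonzero Gaussian-integer vectors with zero sum, at most eight nonzero entries, and real and imaginary parts in $[-2B,2B]$. Then $|\mathcal D|\le(N(4B+1)^2)^8$.

We need three preliminary lemmas.

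**Lemma 1.** *(a) For every $\mathbf d\in\mathbb C^N$,*
$$\pi^{-1}\arctan(\sqrt\epsilon)\,e^{-(1+\epsilon)D(\mathbf d)}\le\mathrm P(\mathcal E_{\mathbf d})\le e^{-D(\mathbf d)}.$$

*(b) Let $\mathbf C$ be binary, and let $\mathbf d,\mathbf d'\in\mathcal D$ have two nonzero entries each. If $(\mathbf{Cd})_t$ or $(\mathbf{Cd}')_t$ is nonzero on $n$ rows, then $\mathrm P(\mathcal E_{\mathbf d}\cap\mathcal E_{\mathbf d'})\le e^{-8n\Lambda/9}$.*

*Proof.* (a) The case $\mathbf{Cd}=\mathbf0$ is trivial. Otherwise the upper bound follows from (3). For the lower bound, restrict (3) to $\cot^2\phi\le\epsilon$ and use $1+(1+\epsilon)x\le(1+x)^{1+\epsilon}$.

(b) By convexity, $\mathcal E_{\mathbf d}\subset\mathcal E_{\lambda\mathbf d}$ for $0<\lambda\le1$. We may therefore rescale so that $\boldsymbol\xi=\mathbf{Cd}/2$ and $\boldsymbol\xi'=\mathbf{Cd}'/2$ have entries of modulus zero or one. On the intersection,
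$$\Re\langle\mathbf v,\mathbf H(\boldsymbol\xi+\boldsymbol\xi')\rangle\ge\|\mathbf H\boldsymbol\xi\|^2+\|\mathbf H\boldsymbol\xi'\|^2.$$
Given $\mathbf H$, the Chernoff bound with parameter $4\rho/3$ bounds the probability of this event by
$$\exp\Big(-\rho\sum_tw_t\Big[\tfrac43(|\xi_t|^2+|\xi'_t|^2)-\tfrac49|\xi_t+\xi'_t|^2\Big]\Big).$$
The bracket is at least $8/9$ on each of the $n$ rows. Averaging over $\mathbf H$ gives at most $(1+8\rho/9)^{-n}\le e^{-8n\Lambda/9}$. ∎

**Lemma 2.** *If $\mathbf c$ is a random row of the codebook and $\mathbf z\in Z_k$, then $\mathbb Ef(\langle\mathbf c,\mathbf z\rangle)\ge E_k-4\epsilon\Lambda$ for all $\rho>0$.*

*Proof.* See Appendix A. ∎

**Lemma 3.** *There are $\kappa,c>0$, depending only on $\epsilon$ and $B$, with the following property. If $m\ge\kappa K\log(eN/K)$, then with probability at least $1-e^{-cm}$ the codebook satisfies (a)–(e) for all $\rho>0$.*

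*(a) Let $\boldsymbol\Gamma=m^{-1}\mathbf C^{\mathsf T}\mathrm{diag}(\min(w_t,A_0))\mathbf C$. With probability at least $1-e^{-\rho_1m}$ over $\mathbf H$, every $3K$-sparse $\mathbf z$ satisfies $|\mathbf z^{\mathsf T}(\boldsymbol\Gamma-\mathbf I)\mathbf z|\le\epsilon\|\mathbf z\|^2$.*

*(b) Every $K$-sparse $\mathbf z$ satisfies $\|\mathbf{Cz}\|\le2\sqrt m\|\mathbf z\|$.*

*(c) There is a set $\mathcal N_k\subset Z_k$ of size at most $e^{\delta m}$ whose members $\mathbf z'$ satisfy $\sum_tf((\mathbf{Cz}')_t)\ge m(E_k-5\epsilon\Lambda)$. For each $\mathbf z\in Z_k$, some $\mathbf z'\in\mathcal N_k$ has $|(\mathbf{Cz}-\mathbf{Cz}')_t|\le\delta\eta$ on all but at most $\beta m$ rows.*

*(d) For all $p\ne i$, $|D(\mathbf e_i-\mathbf e_p)-mE_2|\le3\epsilon m\Lambda$.*

*(e) In the binary case, $D(\mathbf d)\ge(\frac58-\epsilon)m\Lambda$ for each $\mathbf d\in\mathcal D$ with at least three nonzero entries. Also, $n\ge(\frac34-\epsilon)m$ in Lemma 1(b) whenever the two supports are distinct.*

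*Proof.* See Appendix B. ∎

We can now state the first main result.

**Theorem 1.** *For each $B\ge1$ and $0<\epsilon_0\le1/100$ there are $\kappa,c>0$ with the following property. Suppose that*
$$m\ge\kappa K\log(eN/K).\tag{7}$$
*With probability at least $1-e^{-cm}$, a random binary or Gaussian codebook satisfies*
$$e^{-(1+\epsilon_0)mE_2}\le\mathrm{BLER}_{ML}\le\mathrm{BLER}_1\le e^{-(1-\epsilon_0)mE_2}\tag{8}$$
*simultaneously for all $\rho$ such that*
$$m\log(1+\rho)\ge\kappa\log N.\tag{9}$$
*The decoder with $r=1$ uses $O(KmN)$ operations in the worst case.*

Thus $P_{succ}\ge1-e^{-(1-\epsilon_0)mE_2}$, with an exponent independent of $K$. For Gaussian spreading, $E_2/\Lambda\to1$ as $\rho\to\infty$, so the diversity order is at least $(1-\epsilon_0)m$. Condition (7) is the usual compressed sensing scaling. Condition (9) matters only at low SNR, and the right side of (1) is itself bounded away from one when $m\Lambda\le\log N$.

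From now on, we fix a transmitted message and a codebook as in Lemma 3. We enlarge $\kappa$ so that, by (9), each constant and each fixed power of $N$ appearing below is at most $e^{\epsilon m\Lambda/4}$. We begin with the coarse estimate at low SNR.

**Lemma 4.** *If $\rho<\rho_1$, then $\mathrm P(\|\tilde{\mathbf x}-\mathbf x^\circ\|_0\ge k)\le e^{-m(E_k-11\epsilon\Lambda)}$.*

*Proof.* Condition on a channel for which the inequality in Lemma 3(a) holds, and put $\boldsymbol\chi=m^{-1}\mathbf C^{\mathsf T}\boldsymbol\Omega\boldsymbol\nu$. For $\mathbf z\in\Pi-\mathbf x^\circ$, the variable $\langle\mathbf z,\boldsymbol\chi\rangle$ is centered Gaussian. Since $\omega_t^2/w_t\le\omega_t$, its variance is at most $(1+\epsilon)\|\mathbf z\|^2/(2\rho m)$. Hence
$$\mathrm P\big(\langle\mathbf z,\boldsymbol\chi\rangle>(\tfrac12-2\epsilon)\|\mathbf z\|^2\big)\le e^{-(1-9\epsilon)\rho m\|\mathbf z\|^2/4}.$$
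There are at most $(2N+1)^n\le e^{\epsilon\rho mn/4}$ integer vectors of squared norm $n$. Summing over $n\ge k$ shows that, except with probability $2e^{-(1-10\epsilon)k\rho m/4}$,
$$\langle\mathbf z,\boldsymbol\chi\rangle\le(\tfrac12-2\epsilon)\|\mathbf z\|^2\quad\text{for all }\mathbf z\in\Pi-\mathbf x^\circ\text{ with }\|\mathbf z\|^2\ge k.\tag{10}$$

Assume (10), and let $\mathbf z_l=\mathbf x^l-\mathbf x^\circ$. The iterate $\mathbf x^{l+1}$ is at least as close as $\mathbf x^\circ$ to $\mathbf x^\circ+(\mathbf I-\boldsymbol\Gamma)\mathbf z_l+\boldsymbol\chi$. The vectors $\mathbf z_l$ and $\mathbf z_{l+1}$ together occupy at most $3K$ coordinates. Therefore
$$\|\mathbf z_{l+1}\|^2\le2\epsilon\|\mathbf z_{l+1}\|\|\mathbf z_l\|+2\langle\mathbf z_{l+1},\boldsymbol\chi\rangle.$$
If $\|\mathbf z_{l+1}\|^2\ge k$, then (10) gives $\|\mathbf z_l\|\ge2\|\mathbf z_{l+1}\|$. So $\|\mathbf z_T\|^2\ge k$ would imply $\|\mathbf z_0\|\ge2^T>2B\sqrt K$, which is impossible. The integer vector $\mathbf z_T$ thus has fewer than $k$ nonzero entries.

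Since $E_k\le k\rho/4<\rho_1$, the total failure probability is at most $3e^{-(1-10\epsilon)mE_k}$, which proves the lemma. ∎

The next lemma covers all remaining SNRs. Its proof uses one net whose resolution does not depend on $\rho$.

**Lemma 5.** *If $\rho\ge\rho_1$, then $\mathrm P(\|\tilde{\mathbf x}-\mathbf x^\circ\|_0\ge k)\le e^{-m(E_k-19\epsilon\Lambda)}$.*

*Proof.* In this range $\delta\le\epsilon\Lambda$. Define
$$J_t(\xi)=2\rho\omega_t(\nu_t\xi-\xi^2),\qquad\Psi(\mathbf z)=\sum_tJ_t((\mathbf{Cz})_t).$$

*Step 1: Reduction to $Z_k$.* By [17, Theorem 2], $T\ge2$ Frank–Wolfe iterations on a convex function with curvature constant $C_F$ produce an iterate with gap at most $27C_F/(4(T+2))$. For our quadratic objective, clipping and Lemma 3(b) give
$$C_F=2\rho\max_{\mathbf x,\mathbf x'\in\Pi}\sum_t\omega_t(\mathbf{Cx}-\mathbf{Cx}')_t^2\le32AB^2Km\Lambda.$$
Hence $g(\bar{\mathbf x})\le\epsilon m\Lambda$. For $\mathbf z=\bar{\mathbf x}-\mathbf x^\circ$ we have $\Psi(\mathbf z)=-\langle\nabla F(\bar{\mathbf x}),\mathbf z\rangle$, so
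$$\Psi(\mathbf z)\ge-\epsilon m\Lambda.\tag{11}$$

Because $\|\bar{\mathbf x}\|_1\le\|\mathbf x^\circ\|_1$, at least half of the $\ell_1$-norm of $\mathbf z$ lies on the support of $\mathbf x^\circ$. Thus $\|\mathbf z\|_1\le2\sqrt K\|\mathbf z\|$. Also $\|\mathbf z\|_\infty\le2B$.

Suppose that rounding leaves at least $k$ wrong coordinates. Then $k$ entries of $\mathbf z$ have modulus at least $1/2$, and $\mathbf z\in Z_k$ if $\|\mathbf z\|\le R_0$. Otherwise, scale $\mathbf z$ down to norm $R_0$. This preserves (11), because $\Psi$ is concave and $\Psi(\mathbf0)=0$. In both cases, (11) holds for some $\mathbf z\in Z_k$.

*Step 2: A single resource.* We drop the index $t$ and show that, for every real $a$,
$$\mathbb E\sup_{\xi}e^{J(\xi)}\le\sqrt2,\qquad\mathbb E\sup_{|\xi-a|\le\delta\eta}e^{J(\xi)}\le e^{2\epsilon\Lambda-qf(a)}.\tag{12}$$
Put $b=\sqrt{2\rho\omega}$ and $\theta=\sqrt{\omega/w}\le1$. Then $J(\xi)=\theta Gb\xi-b^2\xi^2\le G^2/4$, which gives the first bound.

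Let $|a|<\eta$, so that $f(a)=0$. If $\epsilon\Lambda\ge1$, the first bound implies the second. Otherwise $\rho\le e^{1/\epsilon}$ and $|\xi|\le2\eta$, and the second bound follows from (6).

Now let $|a|\ge\eta$, so that $|\xi-a|\le\delta|a|$. Then $\xi^2\ge(1-2\delta)a^2$ and $|Gb(\xi-a)|\le\delta(G^2+b^2a^2)/2$. Hence
$$J(\xi)\le\theta Gba+\tfrac\delta2G^2-(1-\tfrac52\delta)b^2a^2.$$
We use $\mathbb Ee^{\lambda G+\delta G^2/2}=(1-\delta)^{-1/2}e^{\lambda^2/(2-2\delta)}$ and $1/(2-2\delta)\le\frac12+\delta$. They show that the expectation of the supremum over $G$ is at most $e^\delta e^{-q\rho\omega a^2}$. Averaging over $w$ gives
$$\mathbb Ee^{-q\rho\omega a^2}\le(1+q\rho a^2)^{-1}+e^{-qA\Lambda a^2}.$$
The first term is at most $(1+\rho a^2)^{-q}$. By (4) and the choice of $A$,
$$qA\Lambda a^2-\log(1+\rho a^2)\ge(qA-\eta^{-2})a^2\Lambda\ge\log(1/\delta),$$
so the second term is at most $\delta(1+\rho a^2)^{-1}$. The expectation in (12) is therefore at most $e^{2\delta}(1+\rho a^2)^{-q}$, as required.

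*Step 3: The union bound.* By Step 1 and Lemma 3(c), the event in the lemma implies that, for some $\mathbf z'\in\mathcal N_k$ and some set $I$ of at most $\beta m$ rows,
$$\sum_{t\in I}\sup_\xi J_t(\xi)+\sum_{t\notin I}\ \sup_{|\xi-(\mathbf{Cz}')_t|\le\delta\eta}J_t(\xi)\ge-\epsilon m\Lambda.$$
There are at most $e^{2\delta m}$ pairs $(\mathbf z',I)$. For each pair the summands are independent, and
$$\sum_{t\notin I}f((\mathbf{Cz}')_t)\ge m(E_k-5\epsilon\Lambda)-\beta mR^2\Lambda\ge m(E_k-6\epsilon\Lambda).$$
Markov's inequality and (12) bound the total probability by
$$e^{2\delta m}\,e^{\epsilon m\Lambda}\,2^{\beta m/2}\,e^{2\epsilon m\Lambda-qm(E_k-6\epsilon\Lambda)}\le e^{-m(E_k-19\epsilon\Lambda)}.\qquad∎$$

*Proof of Theorem 1.* Suppose that each coarse estimate has at most one wrong coordinate. Then the true rail is listed in Step 3 of Table I. Every other listed point differs from it in at most two coordinates, and so is obtained from it by a transposition.

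The two rails have at most $N^2$ transpositions in total. By Lemmas 1(a) and 3(d), each has metric at most that of the true rail with probability at most $e^{-m(E_2-3\epsilon\Lambda)}$. If none does, decoding succeeds. Lemmas 4 and 5 with $k=2$ now give
$$\mathrm{BLER}_1\le2e^{-m(E_2-19\epsilon\Lambda)}+N^2e^{-m(E_2-3\epsilon\Lambda)}\le e^{-m(E_2-20\epsilon\Lambda)}.$$

For the converse, more than half of the messages have a unit neighbor. Ties with it have probability zero, since $D(\mathbf e_i-\mathbf e_p)>0$. Lemmas 1(a) and 3(d) yield
$$\mathrm{BLER}_{ML}\ge\frac{\arctan\sqrt\epsilon}{2\pi}e^{-(1+\epsilon)m(E_2+3\epsilon\Lambda)}\ge e^{-m(E_2+6\epsilon\Lambda)}.$$
Since $20\epsilon\Lambda\le\epsilon_0E_2$ and ML decoding minimizes the BLER, (8) follows. The operations are counted in Section V-A. ∎

For binary spreading, radius two recovers the ML error probability as well as its exponent. Define
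$$U(\rho)=\frac1{|\mathcal S|}\sum_{\mathbf s\in\mathcal S}\ \sum_{(p,i)}P_2\big(n_{pi},\rho|s_p|^2\big),$$
where the inner sum runs over the neighbors of $\mathbf s$. Let $\mu=\max_{p\ne i}|1-2n_{pi}/m|$ be the coherence of $\mathbf C$.

**Theorem 2.** *In the setting of Theorem 1, with probability at least $1-e^{-cm}$, a random binary codebook satisfies*
$$U(\rho)-\Delta\le\mathrm{BLER}_{ML}\le\mathrm{BLER}_2\le U(\rho)+\Delta,\qquad\Delta=(1+\rho)^{-(5/8-\epsilon_0)m},\tag{13}$$
*for all $\rho$ obeying (9). Moreover,*
$$\mathrm{BLER}_2\le\big(1+(1+\rho)^{-m/10}\big)\,\mathrm{BLER}_{ML},\tag{14}$$
$$P_{succ}=1-\mathrm{BLER}_2\ge1-KN(1+\rho)^{-(1-\mu)m/2}.\tag{15}$$
*The decoder with $r=2$ uses $O(mN^2)$ operations in the worst case and $O(KmN)$ on average.*

*Proof.* Consider three events:

- $\mathcal B_1$: some coarse estimate has at least three wrong coordinates.
- $\mathcal B_2$: $\mathcal E_{\mathbf d}$ occurs for some $\mathbf d\in\mathcal D$ with at least three nonzero entries.
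- $\mathcal B_3$: $\mathcal E_{\mathbf d}\cap\mathcal E_{\mathbf d'}$ occurs for some $\mathbf d,\mathbf d'\in\mathcal D$ with distinct supports of size two.

By Lemmas 1, 3(e), 4, and 5, their probabilities sum to at most
$$2e^{-(5/8-19\epsilon)m\Lambda}+|\mathcal D|e^{-(5/8-\epsilon)m\Lambda}+|\mathcal D|^2e^{-(2/3-\epsilon)m\Lambda}\le\Delta.\tag{16}$$

Suppose that none of them occurs. Then the true rail is listed, and any other listed point differs from it in two, three, or four coordinates. The difference lies in $\mathcal D$, after multiplication by $j$ for the imaginary rail. Since $\mathcal B_2$ does not occur, only transpositions can have metric at most that of the true rail. Since $\mathcal B_3$ does not occur, at most one of them does. The true rail is therefore kept, and $\mathbf s$ is among the combinations in Step 4.

An error now requires a message $\mathbf s+\mathbf d$ with $\mathbf d\in\mathcal D$ for which $\mathcal E_{\mathbf d}$ occurs. Outside $\mathcal B_2$, this $\mathbf d$ has exactly two nonzero entries, so the message is a transposition of $\mathbf s$. Distinct messages have distinct supports, so it is a neighbor. A union bound over the neighbors gives $\mathrm{BLER}_2\le U+\Delta$.

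Conversely, ML decoding fails almost surely when $\mathcal E_{\mathbf d}$ occurs for a neighbor. Distinct neighbors correspond to distinct pairs $\{p,i\}$. Bonferroni's inequality and the last term of (16) give $\mathrm{BLER}_{ML}\ge U-\Delta$. This proves (13).

By (8),
$$\frac{2\Delta}{\mathrm{BLER}_{ML}}\le2e^{-(1/8-3\epsilon_0/2)m\Lambda}\le e^{-m\Lambda/10},$$
which gives (14). Finally, a message has at most $K(N-K)$ neighbors. Each term of the inner sum in $U$ is at most $(1+\rho)^{-(1-\mu)m/2}$, and so is $\Delta$. This gives (15). ∎

## V. Implementation Issues

### A. Decoding Complexity

We count real arithmetic operations, with constants depending on $\epsilon_0$ and $B$. Step 4 also makes at most four calls to the demapper. Each iteration of Step 2 takes two matrix–vector products and a sort. Since $m\ge\log N$, the coarse estimate costs $O(KmN)$ at every SNR.

Given the residual and the histogram of $\tilde{\mathbf x}$, a candidate is tested and scored in $O(m)$ operations. There are $O(N^r)$ candidates, which proves both worst-case counts.

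For the average count with $r=2$, note that the list is empty if $\|\tilde{\mathbf x}\|_0>K+2$. Otherwise, only $O(KN)$ candidates change at most one zero entry of $\tilde{\mathbf x}$. Candidates that change two zero entries are needed only when $\|\tilde{\mathbf x}\|_0=\|\mathbf x^\circ\|_0-2$. By Lemmas 4 and 5 with $k=2$, this has probability at most $1/N$. The average cost is thus $O(KmN)$.

### B. Very Short Packets

The constants in our proof, including $\kappa$ and $T/K$, are large and have not been optimized. Theorems 1 and 2 give no numerical guarantee at sizes such as $m=42$ and $N=96$, and we report no simulations.

For $K=2$ with values $(1,j)$, however, Step 3 with $r=2$ searches all of $\Pi$. The classical union bound, through Lemma 1(a), then gives (15) for every binary codebook and all $m$ and $\rho$.

## VI. Conclusion

In this paper, we have determined the reliability of randomly spread SVC in Rayleigh fading and shown that it can be attained efficiently for every sparsity $K$, under (7) and (9). The ML exponent is reached to any fixed accuracy at the order of cost of greedy decoding. For binary spreading, the ML error probability is reached up to a factor exponentially close to one. Whether the latter statement holds for Gaussian spreading, uniformly in the SNR, remains open. So does the smallest admissible value of $\kappa$.

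## Appendix A. Proof of Lemma 2

In the Gaussian case $\|\mathbf z\|^2\ge1/2$. Monotonicity of $f$, (4), and (5) give $\mathbb Ef(\langle\mathbf c,\mathbf z\rangle)\ge\mathbb Ef(X)\ge E_2-\epsilon\Lambda$.

Now let the codebook be binary, and put $S=\langle\mathbf c,\mathbf z\rangle$. Suppose first that $\|\mathbf z\|=R_0$. By the Berry–Esseen theorem, the distribution function of $S/R_0$ is within $\sum_i|z_i|^3/R_0^3\le2B/R_0$ of the standard normal one. Hence $\mathrm P(|S|<1)\le5B/R_0<3/8$, and $\mathbb Ef(S)\ge\frac58\Lambda$.

Otherwise we may assume $z_1,\dots,z_k\ge1/2$. Condition on all other signs, and identify the first $k$ signs with the set of positive ones. Partition these sets into chains:

- For $k=2$: the chain $\emptyset\subset\{1\}\subset\{1,2\}$ and the single set $\{2\}$.
- For $k=3$: the chains $\emptyset\subset\{1\}\subset\{1,2\}\subset\{1,2,3\}$, $\{2\}\subset\{2,3\}$, and $\{3\}\subset\{1,3\}$.

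Along a chain of length $\ell$, the values $S_1<\dots<S_\ell$ have gaps at least one. So do the numbers
$$x_i=\mathrm{sgn}(S_i)\,\frac{\max(|S_i|-\eta,0)}{1-2\eta}.$$

There is a progression $y_1,\dots,y_\ell$ of step one with $|y_i|\le\min(|x_i|,3)$. Take $y_i=i-1$ if $x_1\ge0$, and $y_i=i-\ell$ if $x_\ell\le0$. In the remaining case, choose $n$ with $x_n\le0<x_{n+1}$ and take $y_i=\max(x_n,-1)+i-n$. With $\lambda=(1-2\eta)^2\rho$, it follows that
$$\sum_{i=1}^\ell f(S_i)\ge\log Q_\ell,\qquad Q_\ell=\prod_{i=1}^\ell(1+\lambda y_i^2).$$

Let $\tau\ge0$ be the square of the center of the progression. Expanding and dropping higher powers of $\lambda$, whose coefficients are nonnegative, we get
$$\begin{aligned}
Q_2^2&\ge1+(4\tau+1)\lambda+(6\tau^2+\tau+\tfrac38)\lambda^2,\\
Q_3&\ge1+(3\tau+2)\lambda+(3\tau^2+1)\lambda^2,\\
Q_4&\ge1+(4\tau+5)\lambda+(6\tau^2+5\tau+\tfrac{59}8)\lambda^2+(4\tau^3-5\tau^2+\tfrac{23}4\tau+\tfrac{45}{16})\lambda^3.
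\end{aligned}$$
Since $4\tau^2-5\tau+\frac{23}4>0$, every displayed coefficient is smallest at $\tau=0$.

For $k=2$, the product over the chains is therefore at least $(1+\lambda)^2$. For $k=3$, it is at least
$$\begin{aligned}
&\big(1+\lambda+\tfrac38\lambda^2\big)\big(1+5\lambda+\tfrac{59}8\lambda^2+\tfrac{45}{16}\lambda^3\big)\\
&\qquad=1+6\lambda+\tfrac{51}4\lambda^2+\tfrac{193}{16}\lambda^3+\tfrac{357}{64}\lambda^4+\tfrac{135}{128}\lambda^5\ \ge\ (1+\lambda)^5.
\end{aligned}$$
Take logarithms and divide by $2^k$. Since $\log(1+\lambda)\ge(1-4\epsilon)\Lambda$ by (4), the lemma follows. ∎

## Appendix B. Proof of Lemma 3

We use Hoeffding's and Bernstein's inequalities and the standard net bounds in [18, Chs. 2 and 4]. Each property below fails with probability exponentially small in $m$ once $\kappa$ is large enough. Note that $K\log(eN/K)\ge\log N$.

*(a)* For a fixed unit vector $\mathbf z$, the variables $\min(w_t,A_0)(\mathbf{Cz})_t^2$ are i.i.d. under the joint law of $(\mathbf C,\mathbf H)$. They have mean $1-\epsilon/2$ and subexponential norm $O(A_0)$. Their average deviates from its mean by more than $\epsilon/4$ with probability at most $2e^{-c'm}$, where $c'$ depends only on $\epsilon$. Put $\rho_1=\min(1,c'/4)$.

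Take a $1/4$-net of the unit sphere on each support of size $3K$. These nets have at most $\binom N{3K}9^{3K}$ points in total, and they control quadratic forms up to a factor of two. Thus the inequality in (a) fails with joint probability at most $e^{-2\rho_1m}$. By Markov's inequality, (a) holds except for a set of codebooks of probability at most $e^{-\rho_1m}$.

*(b)* Put $\zeta=\delta\eta\sqrt\beta/6$ and $L=\lceil16R_0^2K/\zeta^2\rceil$. The same argument without weights gives $\|\mathbf{Cz}\|\le2\sqrt m\|\mathbf z\|$ for all vectors with at most $L$ nonzero entries. This includes (b). Splitting an arbitrary vector into blocks of $L$ entries in decreasing order of magnitude then gives [19, Proposition 3.5]
$$\|\mathbf{Cz}\|\le2\sqrt m\big(\|\mathbf z\|+\|\mathbf z\|_1/\sqrt L\big)\quad\text{for all }\mathbf z.\tag{17}$$

*(c)* We use the covering argument of [20]. Keeping the $L$ largest entries of $\mathbf z\in Z_k$ changes it by at most $\|\mathbf z\|_1/\sqrt L\le\zeta/2$. The $L$-sparse vectors of norm at most $R_0$ can be covered by $[(eN/K)(1+4R_0/\zeta)]^L$ balls of radius $\zeta/2$. Hence $Z_k$ has a deterministic $2\zeta$-net $\mathcal N_k\subset Z_k$ of at most this size, which is below $e^{\delta m}$ for large $\kappa$.

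If $\mathbf z'$ is the net point nearest to $\mathbf z$, then (17) gives $\|\mathbf{Cz}-\mathbf{Cz}'\|\le6\zeta\sqrt m=\delta\eta\sqrt{\beta m}$. So at most $\beta m$ entries differ by more than $\delta\eta$.

By the Dvoretzky–Kiefer–Wolfowitz inequality [21], the empirical distribution function of $m$ i.i.d. samples is uniformly within $x$ of the true one, except with probability $2e^{-2mx^2}$. Apply this with $x=\epsilon/R^2$ to the samples $|(\mathbf{Cz}')_t|$, for each of the $e^{O(K\log(eN/K))}$ net points. Since $f$ is monotone in the modulus and bounded by $R^2\Lambda$, its empirical mean is within $\epsilon\Lambda$ of its expectation for all $\rho$ at once. Lemma 2 completes the proof of (c).

*(d)* In the binary case $D(\mathbf e_i-\mathbf e_p)=n_{pi}\Lambda$, and Hoeffding's inequality applies.

In the Gaussian case the numbers $(c_{ti}-c_{tp})/2$ are i.i.d. copies of $X$. As in (c), the empirical mean of $f$ is within $\epsilon\Lambda$ of $\mathbb Ef(X)$. By (4),
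$$0\le\log(1+\rho x^2)-f(x)\le\Lambda\max(1,x^2)\mathbf 1\{|x|\notin[\eta,R]\}.$$
By (5) and Bernstein's inequality, the right side has expectation at most $\epsilon\Lambda$ and empirical mean at most $2\epsilon\Lambda$. These events do not depend on $\rho$. A union bound over the pairs gives (d).

*(e)* The entries of $\mathbf d\in\mathcal D$ sum to zero, so $(\mathbf{Cd})_t/2=\sum_id_i(c_{ti}-1)/2$ is a Gaussian integer. Each row on which it is nonzero contributes at least $\Lambda$ to $D(\mathbf d)$.

Suppose that $\mathbf d$ has at least three nonzero entries. Project the entries onto a real direction that annihilates none of the nonzero ones. Each of the three chains for $k=3$ in Appendix A then contains at most one zero sum, so $\mathrm P((\mathbf{Cd})_t\ne0)\ge5/8$.

For distinct pairs $\{p,i\}$ and $\{p',i'\}$, the signs $c_{tp}c_{ti}$ and $c_{tp'}c_{ti'}$ are independent and uniform. At least one is negative with probability $3/4$. Hoeffding's inequality and a union bound over polynomially many choices prove both claims. ∎
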